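\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ppad}{\textrm{PPAD}}
\newcommand{\fp}{\textrm{FP}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Open Question}

\title{One Added Row Makes Decomposable Bimatrix Games Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bimatrix games built from components of bounded size by the sums and products of Jiang and Pauly can be solved in polynomial time. It is shown that adding a single row makes finding a Nash equilibrium $\ppad$-complete, even for inverse-polynomial accuracy, $1\times1$ components and only one product. Without products, two added rows make exact equilibria $\ppad$-complete for $2\times2$ components. In contrast, for bounded components and any fixed number of added strategies, sums alone admit a fully polynomial approximation scheme, and products alone an exact quasi-polynomial algorithm.
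\end{abstract}

\section{Introduction}
In a bimatrix game $(A,B)$, one player selects a row $i$ while the other selects a column $j$, and they are paid $A_{ij}$ and $B_{ij}$ respectively. A Nash equilibrium consists of two randomized strategies, each a best response to the other. Finding one is $\ppad$-complete \cite{papadimitriou,dgp,cdt}. This remains so for games of rank three \cite{mehta} and for sparse win-lose games \cite{batziou}.

One way around this obstacle is to look for parameters that make the problem fixed-parameter tractable (fpt), see e.g.~\cite{hermelin}. Jiang and Pauly \cite{jiangpauly} found such a parameter in the algebra of games. Equilibria of a \emph{product} or a \emph{sum} can be assembled from equilibria of its parts, so the problem is fpt in the size of the largest indecomposable component. As they point out, few games decompose. The usual remedy in parameterized complexity is to allow a few exceptions, and to use their number as a further parameter \cite{guo}. We therefore ask: \emph{Is a game easy to solve if it decomposes after a few strategies are deleted?} There is some reason for hope. A zero-sum game with one arbitrary row added has $\operatorname{rank}(A+B)\le1$, and so can still be solved in polynomial time \cite{adsul}.

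We show that the answer is negative, unless $\ppad\subseteq\fp$, already for a single row. We also separate the contributions of the two operations. For components of bounded size and a fixed number $k$ of added strategies, the results are as follows.
\begin{center}
\begin{tabular}{l|l|l}
operations & exact equilibria & inverse-polynomial accuracy\\\hline
sums and products & $\ppad$-complete for $k\ge1$ & $\ppad$-complete for $k\ge1$\\
sums only & $\ppad$-complete for $k\ge2$ & polynomial time\\
products only & quasi-polynomial time & quasi-polynomial time
\end{tabular}
\end{center}
The exact problem for sums only and $k=1$ is left open.

The question does not appear to have been studied before. The reductions in \cite{dgp,cdt} start from generalized matching pennies, which resembles a sum, but they write the instance into an unbounded number of its rows. The closest analogue of our results on sums concerns polymatrix games on trees with boundedly many actions per player. These are $\ppad$-hard to solve exactly \cite{dfs}, yet have a fully polynomial approximation scheme \cite{ortiz}. There, every edge of the tree carries freely chosen matrices, whereas two summands interact through one constant. The techniques we borrow are credited where they are used.

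\section{Extensions of Products and Sums}
Payoffs are rational and written in binary. The \emph{size} of an $n\times m$ game is $S=nm$. A pure strategy is \emph{played} if it has positive probability. In an \emph{$\varepsilon$-equilibrium}, every played strategy earns within $\varepsilon$ of a best response. This is the well-supported notion, which for bounded payoffs is polynomially equivalent to the usual additive one \cite{cdt}.

\begin{definition}[\cite{jiangpauly}]
In the \emph{product} $G\times H$, each player chooses a strategy in $G$ and one in $H$, and the payoffs from the two games are added. Let $K$ exceed the absolute values of all payoffs of $G$ and $H$. In the \emph{sum} $G+H$ \emph{via} $K$, each player chooses a strategy of $G$ or one of $H$. If they choose from the same game, its payoffs apply. Otherwise the row player receives $K$ and the column player $-K$.
\end{definition}

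An \emph{iterated sum} may use any bracketing and any admissible constants. A \emph{$k$-extension} of $G$ is a game from which $G$ is obtained by deleting at most $k$ pure strategies in total.

\begin{theorem}\label{thm:one}
There is a constant $a$ such that finding an $S^{-a}$-equilibrium is $\ppad$-complete for games with payoffs in $[-1,1]$ that arise by adding one row to $G_1\times G_2$, where $G_1$ and $G_2$ are iterated sums of $1\times1$ games. The same holds for exact equilibria.
\end{theorem}

\begin{theorem}\label{thm:two}
Finding an exact Nash equilibrium is $\ppad$-complete for games that arise by adding two rows to an iterated sum $(\cdots(H_1+H_2)+\cdots)+H_T$ of $2\times2$ games.
\end{theorem}

Both theorems hold even if the decomposition is supplied with the input. Membership in $\ppad$ is inherited from general bimatrix games, so only hardness needs proof. In the next two statements, factors polynomial in the input length are suppressed.

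\begin{theorem}\label{thm:fptas}
There is a computable function $f$ such that the following holds. If a game with payoffs in $[-1,1]$ is a $k$-extension of an iterated sum of games of size at most $\lambda$, and $0<\varepsilon<1$, then an $\varepsilon$-equilibrium can be found in time $f(\lambda)(S/\varepsilon)^{O(k+1)}$.
\end{theorem}

\begin{proposition}\label{prop:products}
An exact Nash equilibrium of a $k$-extension of a product of games of size at most $\lambda$ can be found in time $S^{O(\sqrt\lambda\log S+k)}$.
\end{proposition}

The hardness proofs rely on three known results.

\begin{fact}[{\cite[Lemma 5, Theorem 6]{jiangpauly}}]\label{fact:sum}
In a Nash equilibrium of $G+H$, both players give positive probability to both summands, and the normalized restrictions to $G$ form a Nash equilibrium of $G$.
\end{fact}

\begin{fact}[\cite{cdt}]\label{fact:cdt}
Finding a $1/N$-equilibrium of an $N\times N$ game with payoffs in $[0,1]$ is $\ppad$-hard.
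\end{fact}

\begin{fact}[\cite{chendeng}]\label{fact:brouwer}
Let $N=2^n$, and let a Boolean circuit colour $\{0,\ldots,N-1\}^2$ with colours $1,2,3$. Suppose a boundary point $(i,j)$ has colour $1$ if $i=0$, colour $2$ if $j=0<i$, and colour $3$ otherwise. Finding a unit square whose corners show all three colours is $\ppad$-hard.
\end{fact}

\section{Adding one row}
An added row can charge the column player for each pair of choices in $G_1\times G_2$, and thereby wire the two factors together. We first describe the systems of inequalities obtainable in this way, and then encode an arbitrary game in one.

\subsection{Networks}
\begin{definition}
A \emph{network} has a set $V$ of nodes divided into two sides, and each side is partitioned into \emph{clusters}. It also has a set $E$ of \emph{links}. A link is either a single node or a pair of nodes from different sides, and every node lies in some link. Each cluster $T$ has a weight $w_T$, each node $\nu$ has coefficients $c_\nu,d_\nu$, and each link $e$ has a threshold $\theta_e$. The network is \emph{bounded by} an integer $Q\ge2$ if $|V|\le Q$ and all these numbers lie in $[1/Q,Q]$.

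For $\xi\in\mathbb R_{\ge0}^V$ and $\eta\in\mathbb R_{\ge0}^E$, put $\eta_\nu=\sum_{e\ni\nu}\eta(e)$. The \emph{load} and the \emph{potential} of a node $\nu$ in the cluster $T$ are
\[
L(\nu)=w_T\sum_{\mu\in T}\eta_\mu+c_\nu\eta_\nu,\qquad
\pi(\nu)=w_T\sum_{\mu\in T}\xi_\mu+d_\nu\xi_\nu .
\]
Write $\pi(e)=\sum_{\nu\in e}\pi(\nu)$. We call $(\xi,\eta)$ a \emph{$\delta$-solution} if
\begin{itemize}
\item every node has $L(\nu)\ge1-\delta$, and $L(\nu)\le1+\delta$ if $\xi_\nu>0$;
\item every link has $\pi(e)\le\theta_e+\delta$, and $\pi(e)\ge\theta_e-\delta$ if $\eta(e)>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:network}
Let a network bounded by $Q$ and a rational $\delta\in(0,1)$ be given, and put $\varepsilon=\delta/(100Q^5)$. In polynomial time one can construct a game with payoffs of magnitude $O(Q^3)$ from whose $\varepsilon/5$-equilibria $\delta$-solutions can be read off. The game arises by adding one row to a product of two iterated sums of $1\times1$ games.
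\end{lemma}

\begin{proof}
\emph{An ideal game.} Add two singleton clusters to each side $k\in\{1,2\}$: a \emph{ground} node $g_k$ with $(w,c,d)=(1,5,1)$, and a \emph{slack} node $s_k$ with $w=c=d=\frac12$. In the game $I_k$ both players choose a node of side $k$. If both nodes lie in one cluster $T$, the row player pays $w_T$ and the column player gains $w_T$. If both are the same node $\nu$, the row player pays a further $c_\nu$ and the column player gains a further $d_\nu$. All other payoffs are $0$.

The strategies of $I_1\times I_2$ are pairs of nodes. We regard links as columns, completing a single node by the ground of the other side. The column $g=(g_1,g_2)$ gets threshold $0$, and $s=(s_1,s_2)$ gets threshold $3Q^3$. All columns outside $E\cup\{g,s\}$ are called \emph{forbidden} and get threshold $9Q^3$. Now add a row $0$. Against it, column $e$ earns $-\theta_e$. Row $0$ itself pays $1$ against $g$ and pays $-1$ against every other column.

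\emph{Realization by sums.} Let $K=2Q+6$, and represent $\nu\in T$ by the $1\times1$ game
\[(K-w_T-c_\nu,\ -K+w_T+d_\nu).\]
Sum the nodes of $T$ one after another via strictly increasing constants in $(K-w_T,K-w_T+\varepsilon/5)$. Then sum the clusters of side $k$ via strictly increasing constants in $(K,K+\varepsilon/5)$. All these constants are admissible. The resulting game $G_k$ differs by at most $\varepsilon/5$ per entry from $I_k$ shifted by $(K,-K)$. Our game is $G_1\times G_2$ together with row $0$ shifted by $(2K,-2K)$. Each of its $\varepsilon/5$-equilibria is an $\varepsilon$-equilibrium $(x,y)$ of the ideal game, which we now analyse.

Let $x_\nu,y_\nu$ be the probabilities that the chosen row, respectively column, contains $\nu$. Compute potentials from the $x_\nu$ and loads from the $y_\nu$. Then row $(\nu_1,\nu_2)$ pays $L(\nu_1)+L(\nu_2)$, and column $e$ earns $\pi(e)-\theta_ex_0$. In particular,
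\begin{equation}\label{eq:load}
x_\nu>0\ \Longrightarrow\ L(\nu)\le L(\mu)+\varepsilon\quad\text{for all $\mu$ on the side of $\nu$.}
\end{equation}

\emph{The grounds.} Row $0$ pays $2y_g-1$, and all other rows pay at least $0$. If $y_g<\frac13$, then $x_0=1$, which forces $y_g=1$. Hence $y_g\ge\frac13$ and $L(g_k)\ge2$. Since $L(s_k)\le1$, we get $x_{g_k}=0$ from \eqref{eq:load}. So the grounds have potential $0$, and $g$ is a played column earning $0$. Thus every column satisfies
\begin{equation}\label{eq:pot}
\pi(e)\le\theta_ex_0+\varepsilon,\qquad\text{and}\qquad \pi(e)\ge\theta_ex_0-\varepsilon\ \text{ if }y_e>0 .
\end{equation}

\emph{A lower bound on $x_0$.} Every $\nu\in V$ lies in a link, so $x_\nu/Q\le\pi(\nu)\le Qx_0+\varepsilon$. This and the column $s$ give
\begin{equation}\label{eq:mass}
\sum_{\nu\in V}x_\nu\le Q^3x_0+Q^2\varepsilon,\qquad x_{s_1}+x_{s_2}\le3Q^3x_0+\varepsilon .
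\end{equation}
The $x_\nu$ of either side sum to $1-x_0$, hence $x_0\ge1/(5Q^3)$. Every node has potential at most $3Q^3x_0+\varepsilon$, so by \eqref{eq:pot} no forbidden column is played. Consequently $L(s_1)=L(s_2)=y_s$.

\emph{A lower bound on $y_s$.} Comparing the played row $0$ with row $(s_1,s_2)$ gives $2y_g-1\le2(1-y_g)+\varepsilon$, so $y_g\le\frac45$. As $|E|+1\le Q^2$, some $e\in E\cup\{s\}$ has $y_e\ge1/(5Q^2)$. By \eqref{eq:pot} we have $\pi(e)>0$, so $e$ meets the cluster of a node $\nu$ with $x_\nu>0$. Then $y_e/Q\le L(\nu)\le y_s+\varepsilon$ by \eqref{eq:load}, and therefore $y_s\ge1/(6Q^3)$.

\emph{Conclusion.} Since $s$ is played, $x_{s_1}+x_{s_2}\ge3Q^3x_0-\varepsilon$. Both sides carry the same total probability, so $|x_{s_1}-x_{s_2}|\le Q^3x_0+Q^2\varepsilon$ by \eqref{eq:mass}. Thus $x_{s_1}$ and $x_{s_2}$ are both positive. By \eqref{eq:load}, all loads are at least $y_s-\varepsilon$, and $L(\nu)\le y_s+\varepsilon$ whenever $x_\nu>0$. Together with \eqref{eq:pot}, this shows that $\xi_\nu=x_\nu/x_0$ and $\eta(e)=y_e/y_s$ form a $6Q^3\varepsilon$-solution.
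\end{proof}

\subsection{The reduction}
The next network is modelled on an analogue computer. The clusters of side $1$ act as inverting summing amplifiers, and those of side $2$ clip the results and distribute them.

\begin{lemma}\label{lem:lcp}
Let $M$ be an $n\times n$ matrix with entries in $[2,4]$. One can construct in polynomial time a network bounded by $100n^2$ such that, for $\delta\le10^{-3}$, each $\delta$-solution yields a vector $\hat\zeta\ge0$ with
\[
(M\hat\zeta)_v\ge1-11n\delta\ \text{ for all }v,\qquad (M\hat\zeta)_v\le1+11n\delta\ \text{ if }\hat\zeta_v>0 .
\]
\end{lemma}

\begin{proof}
Let $W$ be $M$ minus the identity matrix, so its entries lie in $[1,4]$. For each $v\le n$, side $1$ has a cluster $T_v=\{a_v,b_v,i_{v1},\ldots,i_{vn}\}$ of weight $1$, and side $2$ has a cluster $\{a_v',b_v'\}$ of weight $10$. Put $\alpha=21n^2$ and $\beta_v=2+\frac12\sum_uW_{vu}\le4n$. The coefficients and links are:
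\[
\begin{array}{c|c|c}
\text{node}&c&d\\\hline
a_v,\ b_v&1&1\\
i_{vu}&100n&2/W_{vu}\\
a_v',\ b_v'&1&10
\end{array}
\qquad\qquad
\begin{array}{c|c}
\text{link}&\text{threshold}\\\hline
\{a_v\}&\alpha\\
\{a_v'\}&\beta_v\\
e_{vu}=\{i_{vu},b_u'\}&\alpha+2\beta_u+1\\
f_v=\{b_v,a_v'\}&2\alpha+1
\end{array}
\]
Fix a $\delta$-solution, and let $\Xi_v=\sum_{\nu\in T_v}\xi_\nu$. The singleton links give
\[
\Xi_v\le\pi(a_v)\le\alpha+\delta,\qquad \pi(b_v)\le2\Xi_v,\qquad \pi(b_v')\le2\pi(a_v')\le2\beta_v+2\delta .
\]
We make three observations.
\begin{enumerate}
\item If $\xi_{i_{vu}}=0$, then $\pi(e_{vu})\le\alpha+2\beta_u+3\delta$, so $\eta(e_{vu})=0$. Otherwise $100n\,\eta(e_{vu})\le L(i_{vu})\le1+\delta$. Hence both $\eta_{b_v'}$ and $\sum_u\eta_{i_{vu}}$ are at most $0.011$.
\item From $L(b_v')=10\eta_{a_v'}+11\eta_{b_v'}\ge1-\delta$ we get $\eta_{a_v'}\ge0.08$. Then $L(a_v')-L(b_v')=\eta_{a_v'}-\eta_{b_v'}>2\delta$. So $\xi_{a_v'}=0$, and $\pi(b_v')=2\pi(a_v')$.
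\item If $\eta(f_v)>0$, then $\pi(a_v')\ge1-3\delta$, so $\xi_{b_v'}>0$ and $10\eta(f_v)\le L(b_v')\le1+\delta$. In any case $\eta(f_v)\le0.11$. Now $L(b_v)=\eta_{a_v}+2\eta(f_v)+\sum_u\eta_{i_{vu}}\ge1-\delta$ gives $\eta_{a_v}\ge0.7$. Then $L(a_v)-L(b_v)=\eta_{a_v}-\eta(f_v)>2\delta$, so $\xi_{a_v}=0$. As $\eta(\{a_v\})>0$, we obtain $|\Xi_v-\alpha|\le\delta$.
\end{enumerate}
Put $\zeta_v=\beta_v-\pi(a_v')\in[-\delta,4n]$. We have
\[
\pi(i_{vu})=\Xi_v+2\xi_{i_{vu}}/W_{vu},\qquad \pi(b_u')=2\beta_u-2\zeta_u,\qquad \pi(b_v)=2\Xi_v-\sum_u\xi_{i_{vu}} .
\]
The links $e_{vu}$ and $f_v$ therefore say that
\begin{equation}\label{eq:links}
\xi_{i_{vu}}\le W_{vu}\left(\tfrac12+\zeta_u\right)+4\delta,\qquad
\zeta_v+\sum_u\xi_{i_{vu}}\ge\beta_v-1-3\delta .
\end{equation}
If $\eta$ is positive on one of these links, then its inequality also holds in reverse, with the opposite sign on the error term. Combining the inequalities \eqref{eq:links} yields $(M\zeta)_v\ge1-7n\delta$. They also give $\sum_u\xi_{i_{vu}}\le19n^2<\Xi_v$, so $\xi_{b_v}>0$ and $L(b_v)\le1+\delta$.

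Suppose $\zeta_v>\delta$. Then $\eta(\{a_v'\})=0$, so $\eta(f_v)=\eta_{a_v'}\ge0.08$. Hence
\[\sum_{\nu\in T_v}\eta_\nu=L(b_v)-\eta(f_v)<1-\delta .\]
As $L(i_{vu})\ge1-\delta$, this forces $\eta(e_{vu})>0$ for every $u$. So all the reversed inequalities are available, and $(M\zeta)_v\le1+7n\delta$.

Finally, obtain $\hat\zeta$ from $\zeta$ by replacing all entries in $[-\delta,\delta]$ by $0$. This changes each entry of $M\zeta$ by at most $4n\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $(A,B)$ be as in Fact \ref{fact:cdt}. We use the standard symmetrization. With $J$ denoting all-ones matrices, put
\[
n=2N,\qquad\delta=\frac1{1000N^2},\qquad M=4J-\begin{pmatrix}0&J+A\\(J+B)^\top&0\end{pmatrix}.
\]
Apply Lemmas \ref{lem:lcp} and \ref{lem:network}, and scale the resulting game into $[-1,1]$. Scaling preserves sums and products. The size is at least $N$ and polynomial in $N$, and the required accuracy is inverse-polynomial in $N$. So for a suitable constant $a$, every $S^{-a}$-equilibrium yields $\hat\zeta$ as in Lemma \ref{lem:lcp}.

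We have $\|\hat\zeta\|_1\ge\frac15$. Thus $p=\hat\zeta/\|\hat\zeta\|_1$ is supported on indices where $Mp$ is within $110n\delta<\frac14$ of its least entry. Split $p$ into halves $p',p''$. If $\|p'\|_1<\frac14$, then all entries of $(J+A)p''$ exceed $\frac34$, while those of $(J+B)^\top p'$ are below $\frac12$. This contradicts $p''\ne0$. By symmetry, both halves have norm at least $\frac14$. Normalizing them gives a $440n\delta$-equilibrium of $(A,B)$, and $440n\delta<1/N$.
\end{proof}

\section{Adding two rows to a sum}
Without a product there are no links between distant components. Instead, we use that the column player's indifference along an iterated sum is a second-order recurrence. Each summand contributes one step of it, and suitable steps evaluate a circuit. For $\alpha<\beta$ we write
\[[z]_\alpha^\beta=\min\{1,\max\{0,(z-\alpha)/(\beta-\alpha)\}\}.\]

\subsection{Blocks}
A \emph{block} is given by numbers $0<r^-<r^+$ and $m^-,m^+,\gamma>0$. To it we associate
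\[
C=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
D=\begin{pmatrix}r^+/m^+&(r^++\gamma)/m^+\\ r^-/m^-&(r^-+\gamma)/m^-\end{pmatrix},
\]
\[
F(r)=\begin{cases}
m^-r/r^-&\text{if }r\le r^-,\\
m^-+(m^+-m^-)[r]_{r^-}^{r^+}&\text{if }r^-\le r\le r^+,\\
m^+(r+\gamma)/(r^++\gamma)&\text{if }r\ge r^+.
\end{cases}
\]

\begin{lemma}\label{lem:block}
Let $x,y\in\mathbb R^2_{\ge0}$ with $y\ne0$, where $x_i>0$ only if $(Cy)_i$ is a least entry of $Cy$. Suppose $(x^\top D)_1\le r$ and $(x^\top D)_2\le r+\gamma$, with equality in the $j$-th inequality if $y_j>0$. Then $x_1+x_2=F(r)$. Moreover,
\[
r<r^-\Rightarrow y_2=0,\qquad r<r^+\Rightarrow y_2\le y_1,\qquad
r>r^-\Rightarrow y_2\ge y_1,\qquad r>r^+\Rightarrow y_1=0 .
\]
\end{lemma}

\begin{proof}
Put $a=x_1/m^+$, $b=x_2/m^-$ and $h=ar^++br^-$. The two inequalities read $h\le r$ and $h+\gamma(a+b)\le r+\gamma$, and at least one is tight. Also $a>0$ implies $y_1\le y_2$, and $b>0$ implies $y_2\le y_1$.

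If $a+b<1$, the second inequality is strict. Then $y_2=0$, $a=0$ and $r=br^-<r^-$. If $a+b>1$, the first one is strict. Then $y_1=0$, $b=0$ and $r+\gamma=a(r^++\gamma)$, so $r>r^+$. If $a+b=1$, both are tight, so $r\in[r^-,r^+]$ and $a=[r]_{r^-}^{r^+}$. In each case the claims follow, using $x_1+x_2=am^++bm^-$.
\end{proof}

\subsection{Recurrences}
Fix an instance of Fact \ref{fact:brouwer}. Extend its colouring to $\{0,\ldots,2N-1\}^2$ by applying the boundary rule to all new points. This creates no new trichromatic square.

We use the sampling technique of \cite{dgp,cdt}, in two dimensions as in \cite{mehta,dfs}. For $(s,\sigma)\in[0,N]^2$ and $m\in\{0,\ldots,49\}$, \emph{sample} $m$ is the point $(s+\frac m{50},\sigma+\frac m{50})$. Its colour is that of the grid point obtained by rounding both coordinates down. These grid points are corners of one unit square. A sample is \emph{good} if both its coordinates have fractional part at most $\frac{49}{50}$. At most two samples fail to be good.

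Consider recurrences
\begin{equation}\label{eq:rec}
z_0=z_1=s,\qquad z_{t+1}=\varphi_t(z_t)+b_t(\sigma)-z_{t-1}\quad(1\le t\le T)
\end{equation}
with affine functions $b_t$. Step $t$ is \emph{linear} if $\varphi_t(z)=a_tz$. It is a \emph{ramp} if $\varphi_t(z)=3z+\gamma_t[z]_{\alpha_t}^{\beta_t}$ with $\gamma_t>0$.

\begin{lemma}\label{lem:rec}
In polynomial time one can construct a recurrence \eqref{eq:rec} of linear steps and ramps, with $\varphi_1(z)=2z$ and $b_1=0$, that has the following property. There are distinct ramps $t(m,j)$, for $0\le m\le49$ and $j\in\{1,2,3\}$, each with $(\alpha_t,\beta_t)=(\frac13,\frac23)$. For all $(s,\sigma)\in[0,N]^2$ and each good sample $m$, the value $z_{t(m,j)}$ is $1$ if that sample has colour $j$, and $0$ otherwise.
\end{lemma}

The proof treats two real registers as stacks, as in Moore's work on maps of the plane \cite{moore}, and cleans up by running backwards, following Bennett \cite{bennett}.

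\begin{proof}
\emph{Instructions.} We first show how to run programs on two registers $u,v$ with the instructions
\[u\gets u+\psi(v)+b(\sigma)\qquad\text{and}\qquad v\gets v+\psi(u),\]
where $b$ is affine and $\psi$ is an explicitly given continuous piecewise linear function. Each instruction is undone by changing the sign of what it adds. For inputs in $[0,N]^2$, the registers of such a program stay in an interval whose endpoints can be computed in polynomial time.

Regard $(z_{t-1},z_t)$ as the state $(u,v)$ before step $t$. The step with $\varphi=b=0$ is the rotation $(u,v)\mapsto(v,-u)$. An arbitrary step followed by three rotations performs $u\gets u-\varphi(v)-b(\sigma)$. On a bounded interval, $-\psi$ is an affine function plus a positive combination of functions $[\,\cdot\,]_\alpha^\beta$: subtract the least slope, and use one term for each remaining increasing piece. So the first kind of instruction is realized by a sequence of ramps and one linear step, each followed by three rotations. For the second kind, rotate once, apply the first kind with $z\mapsto\psi(-z)$, and rotate three more times.

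After step $1$ the state is $(s,s)$. Our program begins with $v\gets v-u$, which leads to $(s,0)$.

\emph{Tests.} Suppose $u\notin(\theta-\frac1{50},\theta)$ and $0\le v\le H/2$. Then the two instructions
\[
v\gets v+H[u]_{\theta-1/50}^{\theta},\qquad u\gets u+e[v]_{H/2}^{H}
\]
add $e$ to $u$ and $H$ to $v$ if $u\ge\theta$, and otherwise change nothing. We call this the test ``if $u\ge\theta$, add $e$'', \emph{recorded in $v$ at height $H$}. Afterwards a further test can be recorded at height $4H$. The roles of the registers may be exchanged.

\emph{Evaluating a sample.} Fix $m$ and $j$. Take a circuit of NOR gates of fan-in at most two which receives the negations of the $2n+2$ bits of a grid point, and decides whether its colour is $j$. Number the gates $1,\ldots,g$ and the inputs $g+1,\ldots,g+2n+2$ so that all wires lead to smaller numbers. Add one wire from the output to the number $0$. Starting from $(s,0)$, we run the following instructions. The comments assume that sample $m$ is good.
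\begin{enumerate}
\item Add $\frac m{50}$ to $u$. For $i=n,\ldots,0$, test ``if $u\ge2^i$, add $-2^i$''. This leaves $u\in[0,1)$.
\item Add $100(\sigma+\frac m{50})$ to $u$, so that $u-100\lfloor\sigma+\frac m{50}\rfloor\in[0,99)$. For $i=n,\ldots,0$, test ``if $u\ge100\cdot2^i$, add $-100\cdot2^i$''. This leaves $u\in[0,99)$.

The tests so far are recorded in $v$ at the heights $4^{g+1},4^{g+2},\ldots$ Thus $v$ is an integer whose base-$4$ digits at the input positions are the bits of the grid point, and whose other digits are $0$. We number the inputs to match this order.
\item For $p=g+2n+2,\ldots,1$, let $e_p=\sum4^{p'}$, summed over the wires from $p$ to $p'$. Test ``if $v\ge2\cdot4^p$, add $-4^p$''. Then add $e_p$ to $v$. Then test ``if $v\ge4^p$, add $-4^p-e_p$''. These tests are recorded in $u$ at the heights $200,\ 4\cdot200,\ldots$
\end{enumerate}
When $p$ is reached in the last phase, all higher digits of $v$ are $0$. The digit of each untreated gate counts the wires that have delivered a $1$ to it. It is at most $2$, so no carries occur. The instructions for $p$ clear digit $p$, and deliver a $1$ along the outgoing wires exactly if that digit was $0$. This negates the inputs and evaluates the gates. At the end, $v$ is the output of the circuit.

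Now insert the ramp $t(m,j)$, with $\gamma_t=1$ and $b_t=0$, followed by three rotations. It has $z_{t(m,j)}=v$, and amounts to an instruction of the first kind. Then undo this instruction and all those of phases 1--3, in reverse order. The state returns to $(s,0)$ whether or not the sample was good. Doing this for all $150$ pairs $(m,j)$ completes the program.
\end{proof}

\subsection{The reduction}
We turn each step $t$ of Lemma \ref{lem:rec} into a block with matrix $D^t$ and function $F_t$. Linear steps first need an interval $[\alpha_t,\beta_t]$. For $t=1$ take $[0,N]$. For the other linear steps take a nondegenerate interval, with endpoints of polynomial length, that contains $z_t$ for all $(s,\sigma)\in[0,N]^2$. Given a number $r_t^->0$, put $r_t^+=r_t^-+\beta_t-\alpha_t$, and choose the remaining parameters as follows.
\begin{itemize}
\item For a linear step, put $\gamma_t=1$, $m_t^-=1+|a_t-2|(\beta_t-\alpha_t)$ and $m_t^+=m_t^-+(a_t-2)(\beta_t-\alpha_t)$.
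\item For a ramp, keep its $\gamma_t$, and put $m_t^-=r_t^-$ and $m_t^+=r_t^++\gamma_t$. Then $F_t(r)=r+\gamma_t[r]_{r_t^-}^{r_t^+}$ for all $r$.
\end{itemize}
In both cases there is a constant $\mu_t$ such that, for all $(s,\sigma)\in[0,N]^2$,
\begin{equation}\label{eq:F}
F_t(r_t^-+z_t-\alpha_t)=\varphi_t(z_t)-2z_t+\mu_t .
\end{equation}
We choose the $r_t^-$ inductively, together with affine functions $\ell_t$ and $\theta_t$ of $\sigma$:
\begin{equation}\label{eq:offset}
\ell_0=\ell_1=1,\qquad\theta_t=r_t^--\alpha_t-\ell_t,\qquad\ell_{t+1}=2\ell_t-\ell_{t-1}+\mu_t-b_t .
\end{equation}
Here $r_1^-=1$, so that $\theta_1=0$. For $t\ge2$, let $r_t^-$ be the least positive integer that makes $\theta_t$ positive on $[0,N]$. Each step multiplies the magnitudes involved by at most a constant and adds numbers of polynomial length. Denominators come only from the data of the steps. So all numbers have polynomial length.

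Let $\omega=3T^2$, let $K$ exceed all entries of $\omega C$ and of the $D^t$, and put $K_t=K+t$. With $J$ the all-ones matrix, define
\[H_t=(K_tJ-\omega C,\ D^t-K_tJ).\]
Let $G$ be the iterated sum in which $H_t$ is added via $K_t$, for $t=2,\ldots,T$. We write $x^t,y^t$ for the parts of mixed strategies that lie in $H_t$, and $X_t,Y_t$ for their totals.

Now add two rows $R_0$ and $R_N$. Against $R_\sigma$, where $\sigma\in\{0,N\}$, the two columns of $H_t$ earn $-\theta_t(\sigma)$ and $-\theta_t(\sigma)-\gamma_t$. The row player's payoffs are given as linear forms in $y$. Put
\[
\Delta=y^1_2-y^1_1,\qquad n_j=\sum_{m=0}^{49}y_2^{t(m,j)},\qquad\Gamma=3TK_T .
\]
Row $R_N$ earns $\Gamma(n_2-n_1+200\Delta)$, and row $R_0$ earns $\Gamma(n_3-n_1+200\Delta)$. The forms $n_j$ will count colours, while $\Delta$ keeps $s$ in range.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $(x,y)$ be a Nash equilibrium of this game, and let $\rho$ be the total probability of the added rows. We extract a trichromatic square.

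\emph{The equilibrium conditions.} Let $u^*$ be the best payoff among the rows of $G$, so $|u^*|\le K_T$. Put $P_t=\sum_\tau K_{\max(t,\tau)}Y_\tau-u^*$. Row $i$ of $H_t$ earns $u^*+P_t-\omega(Cy^t)_i$. Hence
\begin{equation}\label{eq:rows}
\omega(Cy^t)_i\ge P_t,\ \text{ with equality if }x_i^t>0;\qquad P_{t+1}-P_t=\sum_{\tau\le t}Y_\tau .
\end{equation}
Note that $Y_t\le(Cy^t)_i\le2Y_t$.

If $\rho>0$, let $v^*$ be the column player's equilibrium payoff, and put
\[
\sigma=\frac{Nx_{R_N}}\rho,\qquad q_t=\frac1\rho\Big(v^*+\sum_\tau K_{\max(t,\tau)}X_\tau\Big),\qquad r_t=q_t+\theta_t(\sigma).
\]
As $\theta_t$ is affine, the two columns of $H_t$ earn
\[v^*+((x^t)^\top D^t)_1-\rho r_t\qquad\text{and}\qquad v^*+((x^t)^\top D^t)_2-\rho(r_t+\gamma_t).\]
Thus $r_t\ge0$, and Lemma \ref{lem:block} applies to $(x^t/\rho,y^t,r_t)$ whenever $Y_t>0$. Moreover $q_{t+1}-q_t=\sum_{\tau\le t}X_\tau/\rho$. With $q_0=q_1$ this gives
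\begin{equation}\label{eq:q}
q_{t+1}=2q_t-q_{t-1}+X_t/\rho .
\end{equation}

\emph{The first block is played.} For $t\ge2$, we claim that $Y_t>0$ implies $X_t>0$. If $\rho=0$, then $(x,y)$ is an equilibrium of $G$, and Fact \ref{fact:sum} shows that all $X_t$ are positive. If $\rho>0$, then $r_t>q_t\ge q_1=r_1\ge0$, so a column of $H_t$ can earn $v^*$ only if $x^t\ne0$.

Let $Y=\max_tY_t$. For $t\ge2$ with $Y_t>0$, the claim and \eqref{eq:rows} give
\[\omega Y_t\le P_t\le P_1+T^2Y\le2\omega Y_1+\omega Y/3 .\]
It follows that $Y\le3Y_1$. Hence $Y_1\ge1/(3T)$, $|u^*|\le\Gamma Y_1$ and $0\le n_j\le150Y_1$. Comparing the added rows with the others, we find
\begin{equation}\label{eq:guard}
\Delta=Y_1\ \Longrightarrow\ \rho=1,\qquad\qquad\Delta=-Y_1\ \Longrightarrow\ \rho=0 .
\end{equation}

\emph{The input is in range.} If $\rho=0$, then $X_1>0$, so the second column of $H_1$ earns strictly more than the first. Then $\Delta=Y_1$, contradicting \eqref{eq:guard}. So $\rho>0$, and we may put $s=r_1-1$. Recall that $r_1^-=1$ and $r_1^+=N+1$, and apply Lemma \ref{lem:block}. If $s<0$, then $\Delta=-Y_1$ and thus $\rho=0$. If $s>N$, then $\Delta=Y_1$ and thus $\rho=1$, although $X_1=\rho F_1(r_1)>0$. Hence $s\in[0,N]$, and $X_1=\rho F_1(r_1)>0$.

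\emph{The recurrence is executed.} From $X_1>0$ and \eqref{eq:rows} we get $2\omega Y_t\ge P_t\ge P_1\ge\omega Y_1$. Therefore $Y_1/2\le Y_t\le3Y_1$, and $X_t/\rho=F_t(r_t)$, for all $t$. We claim that $q_t=z_t+\ell_t(\sigma)$, where $z_t$ is given by \eqref{eq:rec}. This holds for $t=0,1$. If it holds up to $t$, then \eqref{eq:offset} gives
\begin{equation}\label{eq:r}
r_t=r_t^-+z_t-\alpha_t ,
\end{equation}
and \eqref{eq:F} and \eqref{eq:q} give
\[
q_{t+1}=\varphi_t(z_t)-z_{t-1}+2\ell_t(\sigma)-\ell_{t-1}(\sigma)+\mu_t=z_{t+1}+\ell_{t+1}(\sigma).
\]

Let $t=t(m,j)$ for a good sample $m$. By \eqref{eq:r} and Lemmas \ref{lem:block} and \ref{lem:rec}, we have $y_2^t=Y_t$ if the sample has colour $j$, and $y_2^t=0$ otherwise. Call a colour \emph{absent} if no good sample has it. There are at least $48$ good samples, and $16$ of them share a colour. Thus
\begin{equation}\label{eq:count}
n_j\le6Y_1\ \text{ if $j$ is absent},\qquad\qquad\max_jn_j\ge8Y_1 .
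\end{equation}

\emph{No colour is absent.} Define the scores
\[S_1=n_1-200\Delta+u^*/\Gamma,\qquad S_2=n_2,\qquad S_3=n_3 .\]
The best row of $G$, the row $R_N$ and the row $R_0$ earn $\Gamma(S_j-n_1+200\Delta)$ for $j=1,2,3$ respectively. So only options of maximal score are played, and $S_1$ is maximal because $X_1>0$. Recall that $|u^*/\Gamma|\le Y_1$.

If $s=0$, then colours $2$ and $3$ are absent, and $\Delta\le0$ by Lemma \ref{lem:block}. By \eqref{eq:count}, $S_1\ge7Y_1>S_2,S_3$, contradicting $\rho>0$. So $s>0$, and $\Delta\ge0$. If colour $1$ were absent, we would have $S_1\le7Y_1<\max\{S_2,S_3\}$. So colour $1$ is present. This implies $s<N$, and hence $\Delta=0$.

Now \eqref{eq:count} shows that the maximal score is at least $7Y_1$. If colour $2$ is absent, then $R_N$ is not played, so $\sigma=0$, and colour $3$ is absent too. If colour $3$ is absent, then $R_0$ is not played, so $\sigma=N$, and colour $2$ is absent too. In either case neither added row is played, contradicting $\rho>0$.

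Thus the unit square with lower left corner $(\lfloor s\rfloor,\lfloor\sigma\rfloor)$ is trichromatic. It is computable from $(x,y)$ in polynomial time, and Fact \ref{fact:brouwer} completes the proof.
\end{proof}

The summands used here are very simple. In $H_t$ the second column strictly dominates the first, and against it the first row is strictly better. So the variant of the algorithm of \cite{jiangpauly} that eliminates dominated strategies reduces each summand to a $1\times1$ game.

\section{The algorithms}
For sums we use dynamic programming over discretized probabilities and payoffs, as Kearns, Littman and Singh \cite{kearns} and Ortiz and Irfan \cite{ortiz} did for many-player games on trees.

\begin{proof}[Proof of Theorem \ref{thm:fptas}]
A game is a sum in at most one way: the constant is the largest entry of $A$, and its positions determine the summands. So we can find the added strategies and a decomposition tree by trying all sets of at most $k$ strategies and splitting the rest recursively.

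Let the game be $n\times m$, and put $d=\lceil4/\varepsilon\rceil$ and $h=(n+m)d$. Round all payoffs towards zero to multiples of $1/d$. Take an equilibrium of the rounded game, and round its probabilities up or down to multiples of $1/h$, preserving the totals. No new strategy is played, and the expected payoff of each pure strategy moves by at most $1/d$. So the rounded game has a $2/d$-equilibrium on this grid. Any such profile is an $\varepsilon$-equilibrium of the input. On the grid, all partial sums of expected payoffs are multiples of $1/(hd)$ in $[-1,1]$.

We try all values for the probabilities of the added strategies and for two target payoffs $u,v$. Call a row \emph{content} if it earns at most $u$, and at least $u-2/d$ in case it is played. Use $v$ likewise for columns. We seek a grid profile in which all strategies are content.

Let $H$ be a node of the tree. All rows of $H$ receive the same contribution $p$ from the non-added columns outside $H$. Similarly, all columns of $H$ receive the same contribution $q$ from the non-added rows outside $H$. A \emph{record} for $H$ consists of $p$ and $q$, the total probabilities $X,Y$ of the rows and columns of $H$, and the contributions of $H$ to the payoffs of the added strategies. It is \emph{feasible} if some grid probabilities on $H$ produce these totals and contributions and, given $p$ and $q$, make all strategies of $H$ content. There are $(S/\varepsilon)^{O(k+1)}$ records.

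A leaf has at most $\lambda+1$ strategies. For each choice of supports, feasibility is an integer linear program in that many variables. It can be solved in time polynomial in its length, times a function of $\lambda$ \cite{lenstra}. Now let $H=H'+H''$, with rounded constant $K$. A record for $H$ is feasible exactly if $H'$ and $H''$ have feasible records whose totals and contributions add up to the given ones, and which satisfy
\[p'=p+KY'',\qquad p''=p+KY',\qquad q'=q-KX'',\qquad q''=q-KX'.\]
So all feasible records can be computed from the leaves upwards. At the root we look for one with $p=q=0$ for which each player's probabilities sum to $1$ and the added strategies are content. Tracing it back gives the profile.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:products}]
Factors of size $1$ only add constants to the payoffs. There are at most $\log_2S$ other factors, and each contributes a matrix of rank at most $\sqrt\lambda$ to either payoff matrix. So both matrices of the extension have rank at most $r=\sqrt\lambda\log_2S+k+1$. By \cite{lmm}, such a game has a Nash equilibrium in which each player uses at most $r+1$ strategies. It suffices to test all pairs of supports of this size by linear programming.
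\end{proof}

Theorem \ref{thm:fptas} shows that the product in Theorem \ref{thm:one} is needed for hardness of approximation, unless $\ppad\subseteq\fp$. Proposition \ref{prop:products} shows that the sums are needed, unless all of $\ppad$ is solvable in quasi-polynomial time. We do not know whether the second row in Theorem \ref{thm:two} is needed. In our proof it supplies the coordinate $\sigma$.

\begin{question}
What is the complexity of finding an exact Nash equilibrium of a $1$-extension of an iterated sum of games of bounded size?
\end{question}

\end{document}
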